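# Subspace Transductive Prediction and the Price of Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

Tripuraneni and Mackey (2020) proved that, in sufficiently sparse linear regression, a predictor that is told its test point $x_\star$ attains the dimension-free risk $\sigma^2\|x_\star\|_2^2/n$, while the Lasso does not. How much of the test point has to be revealed? We first extend their lower bound from the Lasso to every estimator that commits to a coefficient vector. With $s$ nonzero coefficients, unknown design covariance, $p\ge 2ns^{\varepsilon}$ and $n\gtrsim s\log^4p$, the best worst-direction risk of such an estimator has exact order $\sigma^2s/(n\log(es))$. We then strengthen their upper bound. It suffices to know a subspace of dimension up to $n/(s\log p)$ that contains $x_\star$, and one coefficient vector serves the whole subspace. For the dimension-free rate, this dimension is optimal up to the factor $\log p$.

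## 1 Introduction

We observe $n$ independent pairs from the model
$$y_i=x_i^\top\beta_0+\epsilon_i,\qquad \beta_0\in\mathbb R^p,\tag{1}$$
where $\beta_0$ has at most $s$ nonzero entries. The goal is to predict $\langle x_\star,\beta_0\rangle$ at a fixed unit vector $x_\star$. Write $\ell=\log(ep)$.

For $p\ge n$, the main upper bound of Tripuraneni and Mackey (2020, Theorem 3 and Corollary 3), henceforth TM, gives a rule tailored to $x_\star$ with risk of order at most
$$\sigma^2\Big(\frac1n+\frac{s^2\ell^2}{n^2}\Big).\tag{2}$$
Their Corollary 2 shows that the conventionally tuned Lasso has risk of order at least $\sigma^2s\ell/n$ in some direction. This leaves open whether the gain comes from knowing $x_\star$ or from abandoning the Lasso. We therefore ask: **how much must a linear predictor know about its test point to attain the rate (2)?**

To make this precise, we reveal only a $d$-dimensional subspace containing $x_\star$ and ask for one coefficient vector. The case $d=1$ is single point transduction, and $d=p$ is induction. Let $\mathcal R_d$ be the minimax risk.

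Section 2 bounds $\mathcal R_d$ from below. Section 3.1 shows that (2) remains attainable for all $d\le n/(s\ell)$, and Section 3.2 constructs an optimal inductive estimator. Under the conditions in the abstract, the bounds give
$$\mathcal R_p\asymp\frac{\sigma^2s}{n\log(es)}.$$

For example, take $s=n^{0.4}$, $p=n^2$ and $\sigma=1$. Then $\mathcal R_d\asymp1/n$ up to $d=n^{0.6}/\log n$. For $n^{0.6}\le d\le n$ we have $\mathcal R_d=d\,n^{-1.6+o(1)}$, and $\mathcal R_p\asymp n^{-0.6}/\log n$.

### 1.1 Related Work

Debiasing originates with Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). Cai and Guo (2017) and Cai, Cai and Guo (2021) studied optimal inference for linear functionals. Most recently, Xie and Huang (2026) obtained testing rates for arbitrary loadings, sharp up to logarithms when $s\lesssim\sqrt n/\log p$. Their rates refine (2) for spread-out $x_\star$, whereas we consider the worst unit direction. In these optimality results the procedure is given the functional, so they concern $d=1$.

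Lower bounds for families of penalized estimators appear in Zhang, Wainwright and Jordan (2017) and Bellec (2018). Derumigny and Schmidt-Hieber (2023) prove general lower bounds on the bias–variance trade-off. For dense $\beta_0$ and $p\asymp n$, Lu (2026) finds a minimax estimator that is linear in the loading, so transduction does not improve the worst-case rate there. We know of no earlier bound in model (1) that separates transduction from all estimators of the coefficient vector.

Our proofs draw on several existing ideas. The lower bound is in the spirit of the van Trees inequality (Gill and Levit, 1995) and the score attack (Cai, Wang and Zhang, 2023). It builds a prior by duality with polynomial inequalities, as in Lepski, Nemirovski and Spokoiny (1999) and Carpentier et al. (2021). Polynomials in an unknown covariance are central to Kong and Valiant (2018).

Our debiasing matrix comes from Blackwell's (1956) approachability strategy with exponential weights (Cesa-Bianchi and Lugosi, 2006). Deshpande et al. (2018) built debiasing weights online for adaptively collected data. Our nonlinear correction adapts the characteristic function methods of Cai and Jin (2010) and Kotekal and Gao (2024).

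### 1.2 Problem Setup

Fix $\kappa\ge1$ and $0<C_{\min}<C_{\max}$. We work with the assumptions of TM, omitting their normalization of the diagonal of $\Sigma$.

**Assumption 1 (Model and Noise).** The data are i.i.d. from (1). The noise is independent of $x_i$ and satisfies $\mathbb Ee^{\lambda\epsilon_i}\le e^{\sigma^2\lambda^2/2}$ for all $\lambda$.

**Assumption 2 (Covariance).** The matrix $\Sigma=\mathbb E[x_ix_i^\top]$ satisfies $C_{\min}I\preceq\Sigma\preceq C_{\max}I$.

**Assumption 3 (Design).** For all $v$, $\mathbb Ee^{v^\top x_i}\le e^{\kappa^2v^\top\Sigma v/2}$.

**Assumption 4 (Sparsity).** We have $\|\beta_0\|_0\le s$ and $\|\beta_0\|_\infty\le\sigma e^{c_0n}/\sqrt{C_{\min}}$, where $s\ge1$ and $c_0\ge0$ is a sufficiently small constant.

As in TM's Corollary 3, the bound on $\|\beta_0\|_\infty$ serves only to control exponentially rare designs. Let $\mathcal P$ be the set of laws satisfying Assumptions 1–4. For a subspace $V$ and an estimator $\hat\beta$, define
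$$\mathcal R(V,\hat\beta)=\sup_{P\in\mathcal P}\ \sup_{x_\star\in V,\ \|x_\star\|_2=1}\mathbb E_P\langle x_\star,\hat\beta-\beta_0\rangle^2,\qquad \mathcal R_d=\sup_{\dim V=d}\ \inf_{\hat\beta}\mathcal R(V,\hat\beta).$$
The estimator may be randomized and may depend on $V$ and on the constants defining $\mathcal P$. The test point is deterministic.

The risk $\mathcal R_d$ is nondecreasing in $d$. When $d=1$, every prediction rule $\hat y$ is allowed, through $\hat\beta=\hat yx_\star$. By an *inductive* rule we mean one that predicts $\langle x_\star,\hat\beta\rangle$ with $\hat\beta$ chosen without reference to $x_\star$. Some such restriction is needed, since a transductive rule is itself a function of $x_\star$.

The constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, depend only on $(\kappa,C_{\min},C_{\max})$ unless stated otherwise. Unnumbered constants may change from line to line.

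## 2 Lower Bounds for Inductive Prediction

Our first result places no restriction on how $\hat\beta$ is computed. It and its corollary are proved in Appendix B.

**Theorem 1.** *Let $s\log(es)\le n<p$ and $1\le d\le p$. Then $\mathcal R_d\ge c\sigma^2/n$. Moreover, for every integer $m$ with $n<m\le p$ and $D:=s\min(d,m)/m\ge1$,*
$$\mathcal R_d\ \ge\ c\,\frac{\sigma^2}{n}\cdot\frac{D^{\,1-C/\log(m/n)}}{\log(eD)}.$$
*These bounds hold already for Gaussian designs and Gaussian noise of known variance.*

**Corollary 1.** *Let $s\log(es)\le n<p$.*

*(a) Every inductive estimator satisfies*
$$\mathcal R(\mathbb R^p,\hat\beta)\ge c\,\frac{\sigma^2}{n}\cdot\frac{s^{\,1-C/\log(p/n)}}{\log(es)}.$$

*(b) If $p\ge2ns^\varepsilon$ for some $\varepsilon>0$, and $K:=s\min(d,n)/n\ge1$, then*
$$\mathcal R_d\ge c_\varepsilon\,\frac{\sigma^2}{n}\,Ke^{-C\sqrt{\log K}},$$
*where $c_\varepsilon>0$ also depends on $\varepsilon$.*

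Three points deserve comment. First, when $n\gtrsim s^2\ell^2$ and $p\ge2ns^\varepsilon$, part (a) and (2) separate transduction from every inductive rule by a factor of order $s/\log(es)$.

Second, the separation holds for any fixed ratio $C_{\max}/C_{\min}>1$, but it requires that $\Sigma$ be unknown. If $\Sigma$ is known, the estimator (4) below with $M=\Sigma^{-1}$ is inductive and unbiased, and has risk $O(\sigma^2/n)$ once $n\gtrsim s\ell$. For related results see Javanmard and Montanari (2018). Instances with $\Sigma=I$, such as TM's, therefore cannot give this separation.

Third, part (b) rules out the dimension-free rate whenever $s\min(d,n)/n\to\infty$.

The proof draws $\beta_0$ and $\Sigma$ independently and constructs a test point $\xi=Q(\Sigma^{-1})h(\beta_0)$. This point is correlated with $\beta_0$, yet its posterior mean is nearly zero, so no vector computed from the data can reproduce the correlation at low variance. The vector $h$ is an approximate score for a sparse prior, and its posterior mean lies almost in the row space of the design. The matrix polynomial $Q$ has prior mean close to the identity, while its posterior mean almost annihilates that row space.

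## 3 Upper Bounds for Subspace and Inductive Prediction

Split the data into four folds of size $N=\lfloor n/4\rfloor\ge1$, and index each fold by $1,\dots,N$. The first fold produces a pilot $\hat\beta$, and the second a matrix $M$. From the third we form
$$w_i=Mx_i(y_i-x_i^\top\hat\beta),\qquad \bar w=\frac1N\sum_{i=1}^Nw_i .$$
The fourth fold is used only in Section 3.2.

The matrix $M$ depends on two finite unions of subspaces $\mathcal U,\mathcal V\subseteq\mathbb R^p$. Take a $1/4$-net of the unit sphere of each constituent subspace. Let $\mathcal N$ be the set of pairs $(u,v)$ of net points from $\mathcal U$ and $\mathcal V$ respectively. Choose $H\ge\max(1,\log|\mathcal N|)$ and put $\eta=c_1\min(1,\sqrt{H/N})$ for a small constant $c_1$.

Starting from $S_0\equiv0$, make one pass through the second fold:
$$\begin{aligned}
L_i&=\sum_{(u,v)\in\mathcal N}e^{\eta S_{i-1}(u,v)}uv^\top=U_i\Lambda_iW_i^\top\quad\text{(reduced SVD)},\\
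M_i&=-C_{\min}^{-1}U_iW_i^\top,\\
S_i(u,v)&=S_{i-1}(u,v)+u^\top(M_ix_ix_i^\top-I)v.
\end{aligned}\tag{3}$$
Here $M_i=0$ if $L_i=0$. The output is $M=N^{-1}\sum_iM_i$.

### 3.1 Subspace Debiased Estimator

Given $V$ of dimension $d$, let $q=\lceil d/\ell\rceil$. Run (3) with $\mathcal U=V$, with $\mathcal V$ the set of $q$-sparse vectors, and with $H=3(d+q\ell)$. Define
$$\hat\beta_V=\hat\beta+\bar w.\tag{4}$$
The correction uses neither $s$ nor $\sigma$. The next two results are proved in Appendix C.

**Theorem 2.** *Let Assumptions 1–3 hold. For any pilot computed from the first fold, put $r_j^2=\mathbb E\|\hat\beta-\beta_0\|_j^2$ for $j=1,2$. Then, for every $x_\star\in V$,*
$$\mathbb E\langle x_\star,\hat\beta_V-\beta_0\rangle^2\le C\,\frac{\|x_\star\|_2^2}{n}\big(\sigma^2+\ell\,r_1^2+d\,r_2^2\big).$$

The *best subset pilot* is least squares on the first fold, constrained to the set in Assumption 4.

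**Corollary 2.** *If $n\ge Cs\ell$, the best subset pilot gives*
$$\mathcal R_d\le C\sigma^2\Big(\frac1n+\frac{s^2\ell^2}{n^2}+\frac{sd\ell}{n^2}\Big).$$

For $d=1$, Theorem 2 recovers the rate in TM's Theorem 3. It needs second rather than fourth moments of the pilot error and has no additional remainder term. In that case each $L_i$ has rank at most one, so the correction costs $O(np)$ operations.

The main improvement is the range of $d$. Applying TM's rule to an orthonormal basis of $V$ and combining the results only guarantees $d$ times the risk (2). Corollary 2 retains (2) itself for every
$$d\le\max\{n/(s\ell),\ s\ell\}.$$
In the dimension-free regime $n\gtrsim s^2\ell^2$, with $p\ge 2ns^\varepsilon$ and $s\to\infty$, Corollary 1(b) shows that this range is optimal up to the factor $\ell$.

### 3.2 Fourier-Corrected Estimator

For $d\ge n$, Corollary 2 is no better than the pilot. Matching Theorem 1 calls for a nonlinear correction.

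Use the best subset pilot, and run (3) with $\mathcal U=\mathcal V$ the set of $3s$-sparse vectors and $H=18s\ell$. With $\mathrm i=\sqrt{-1}$ and $C_1$ the constant in (10) below, define
$$\hat\Delta_j=\bar w_j-\frac1t\operatorname{Im}\prod_{i=1}^N\Big(1+\frac{\mathrm i\,t\,w_{ij}}N\Big),\qquad t^2=\frac{N\log(es)}{8C_1\sigma^2},\tag{5}$$
and set $\beta^{(0)}=\hat\beta+\hat\Delta\,\mathbf 1\{\|\hat\Delta\|_2\le\sigma p\}$.

Next let $\Gamma=C_2(p/n)\log(es)$ for a large constant $C_2\ge e$, and let $k=\lfloor\log s/(4\log\Gamma)\rfloor$. If $k\ge1$, take $k$ disjoint batches $\mathcal B_l$ of size $\lfloor N/k\rfloor$ from the fourth fold and iterate
$$\beta^{(l)}=\beta^{(l-1)}+\frac1{C_{\max}|\mathcal B_l|}\sum_{i\in\mathcal B_l}x_i\big(y_i-x_i^\top\beta^{(l-1)}\big).\tag{6}$$
The estimator is $\hat\beta_{\rm F}=\beta^{(k)}$. The following results are proved in Appendix D.

**Theorem 3.** *If $Cs\ell^4\le n\le p$, then*
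$$\mathcal R(\mathbb R^p,\hat\beta_{\rm F})\le C\,\frac{\sigma^2}{n}\cdot\frac{s^{\,1-c/\log\Gamma}}{\log(es)}.$$

**Corollary 3 (Price of Induction).** *Let $n\ge Cs\ell^4$. If $2ns^\varepsilon\le d\le p$, then*
$$c_\varepsilon\frac{\sigma^2s}{n\log(es)}\le\mathcal R_d\le C\frac{\sigma^2s}{n\log(es)}.$$
*Moreover, for every $p\ge en\log(es)$,*
$$c\,\frac{s^{\,1-C/\log(p/n)}}{\log(es)}\le\frac{n\mathcal R_p}{\sigma^2}\le C\,\frac{s^{\,1-c/\log(p/n)}}{\log(es)}.$$

Thus the Lasso risk found by TM exceeds the optimal inductive risk by a factor of order at least $\log p\cdot\log(es)$. When $p\ge 2ns^\varepsilon$, no further improvement in order is possible without information about the test point.

To see why (5) works, let $\theta_j$ be the conditional mean of $w_{ij}$. The conditional mean of $\hat\Delta_j$ is close to $\theta_j-\sin(t\theta_j)/t$. This map changes each coordinate by at most $1/t$, and it is cubic near zero. It therefore suppresses the many small errors caused by $M\ne\Sigma^{-1}$, at a squared bias cost of order $s/t^2$.

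## 4 Discussion and Future Work

Knowledge of the test point is necessary for dimension-free linear prediction in the regime above, and a large subspace containing the point is enough. Several questions remain. The critical dimension is located only within a factor $\log p$. For $\max(s,n/s)\le d\le n$, our bounds differ by powers of $\log p$ and the factor $e^{C\sqrt{\log K}}$. The nets in (3) are exponentially large in general, and we do not know whether Corollaries 2 and 3 can be attained in polynomial time. Finally, the lower bound concerns mean squared error, and we have not proved a version in probability.

## A Notation and Standard Facts

We write $\|\cdot\|$ for the Euclidean norm of a vector, the operator norm of a matrix, and the total variation norm of a measure. For a scalar random variable, $|Z|_r=(\mathbb E|Z|^r)^{1/r}$. The design matrix is $X$, with columns $X_j$.

We use five standard facts. For (F1)–(F3) see Vershynin (2018, Chapters 2, 4 and 7), for (F4) see Wainwright (2019, Theorem 3.16), and for (F5) see Borwein and Erdélyi (1995, Section 5.1).

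**(F1)** The unit sphere of an $r$-dimensional space has a $1/4$-net with at most $9^r$ points, and we always use such nets. The norm of a linear or bilinear form is at most twice its maximum over the nets. The same holds for the absolute value of a symmetric quadratic form. For $q$-sparse vectors, the nets have at most $(9p)^q\le e^{3q\ell}$ points in total.

**(F2)** A centered product $Z$ of two sub-Gaussian variables with parameters $O(1)$ satisfies $\mathbb Ee^{\lambda Z}\le e^{C\lambda^2}$ for $|\lambda|\le c$. A sum of $r$ independent such variables exceeds $C(\sqrt{rz}+z)$ in absolute value with probability at most $2e^{-z}$.

**(F3)** A standard Gaussian $n\times m$ matrix with $n\le m$ has norm above $3\sqrt m$ with probability at most $e^{-m/2}$. A GOE matrix $G$, meaning a symmetric $m\times m$ matrix with density proportional to $e^{-m\|G\|_F^2/4}$, satisfies $\Pr(\|G\|>2+z)\le2e^{-mz^2/4}$.

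**(F4)** Under a density proportional to $e^{-U}$ on a convex set, with $\nabla^2U\succeq mI$, every $L$-Lipschitz function $f$ satisfies $\Pr(|f-\mathbb Ef|>z)\le2e^{-mz^2/(4L^2)}$.

**(F5)** A polynomial $f$ of degree at most $J$ that is bounded by $1$ on $[-a,a]$ satisfies $|f'(0)|\le J/a$ (Bernstein) and $\sup_{[-a,a]}|f'|\le J^2/a$ (Markov).

## B Proofs for Section 2: Lower Bounds

### B.1 Theorem 1

The proof uses the following two priors, which are constructed in Appendix B.3.

**Lemma 1 (Coefficient prior).** *Let $s\ge9$ and $s\log(es)\le n\le m$, and let $1\le J\le\log(es)$ be an integer. There are an exchangeable prior on $s$-sparse $\beta\in[-1,1]^m$ and a bounded permutation-equivariant map $h=h(\beta)\in\mathbb R^m$ such that*
$$\mathbb E\beta_j^2\le1/n,\qquad\mathbb E\langle h,\beta\rangle\ge m/2,\qquad\mathbb E\|h\|^2\le Cm^2nJ/s.$$
*Suppose further that $X$, $\beta$ and $\epsilon\sim N(0,I_n)$ are independent, and that given a possibly random $\Sigma\preceq2I$ the rows of $X$ are i.i.d. $N(0,\Sigma)$. Then, for $y=X\beta+\epsilon$,*
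$$\mathbb E\big\|\mathbb E[h-X^\top\epsilon\mid X,y]\big\|^2\le Cmne^{-J}.$$

**Lemma 2 (Covariance prior).** *Fix $0<\varsigma\le1/2$. There are constants $C_0\ge e$ and $C$, depending only on $\varsigma$, such that the following holds for $m\ge C_0n$ and $1\le k\le n$. There are an orthogonally invariant prior on*
$$\mathcal K=\{\Omega\in\mathbb R^{m\times m}:\Omega=\Omega^\top,\ \|\Omega-I\|\le\varsigma\}$$
*and an orthogonally equivariant matrix function $Q=Q(\Omega)$ with the following properties. If $X$ has $n$ i.i.d. $N(0,\Omega^{-1})$ rows given $\Omega$, and $\bar Q=\mathbb E[Q\mid X]$, then*
$$\|Q\|\le C^k,\qquad\mathbb EQ=\bar qI\ \text{ with }\bar q\ge\tfrac12,\qquad\mathbb E\|\bar QX^\top\|_F^2\le nm\,(Cn/m)^k.$$

*Proof of Theorem 1.* Rescale so that $\sigma=1$ and $C_{\min}<1<C_{\max}$. Choose $\varsigma$ so that $\Omega^{-1}$ satisfies Assumption 2 for all $\Omega\in\mathcal K$. By monotonicity we may assume $d\le m$.

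Let $V$ be spanned by the first $d$ coordinates, with orthogonal projection $P_V$. Fix an estimator with $R=\mathcal R(V,\hat\beta)<\infty$.

With $\Sigma=I$ and standard Gaussian noise, the sample laws for $\beta_0=0$ and $\beta_0=e_1/\sqrt n$ have Kullback–Leibler divergence $1/2$. Le Cam's two-point bound gives
$$R\ge c/n.\tag{7}$$
This proves the theorem when $D\le9$. It also does so when $m<C_0n$, provided that the constant in the exponent is at least $\log C_0$.

In the remaining case, set
$$J=\lceil\log D\rceil,\qquad k=\Big\lceil\frac{\log D}{\log(m/n)}\Big\rceil .$$
Since $9<D\le s$, we have $1\le k\le J\le\log(es)\le n$. Both $e^{-J}$ and $(n/m)^k$ are at most $1/D$.

Let the last $p-m$ covariates be independent standard normals with zero coefficients. They act only as external randomization, so we work in $\mathbb R^m$. Draw $\beta$ and $\Omega$ independently from the two priors, and use standard Gaussian noise. Every resulting law belongs to $\mathcal P$. Define
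$$\xi=P_VQh,\qquad\bar\xi=\mathbb E[\xi\mid X,y].$$

The likelihood factors as $p(X\mid\Omega)\,p(y\mid X,\beta)$, so $\Omega$ and $\beta$ are independent under the posterior. Hence
$$\mathbb E[Qh\mid X,y]=\bar QX^\top\mathbb E[\epsilon\mid X,y]+\bar Q\,\mathbb E[h-X^\top\epsilon\mid X,y].$$
By Jensen's inequality, the first term has second moment at most $\mathbb E\|\bar QX^\top\epsilon\|^2=\mathbb E\|\bar QX^\top\|_F^2$. The two lemmas therefore bound the second moment of the sum by $C^kmn/D$.

The joint law is invariant under permutations of the coordinates. Restricting to $d$ coordinates thus multiplies expected squared norms and inner products by $d/m$. Using $D=sd/m$, we obtain
$$\mathbb E\langle\xi,\beta\rangle\ge\frac d4,\qquad\mathbb E\|\xi\|^2\le\frac{C^kd^2nJ}D,\qquad\mathbb E\|\bar\xi\|^2\le\frac{C^kdn}D.\tag{8}$$

Given $(\beta,\Omega)$, the vector $\xi$ is a deterministic point of $V$. Therefore $\mathbb E\langle\xi,\hat\beta-\beta\rangle^2\le R\,\mathbb E\|\xi\|^2$. We also have $\mathbb E\|P_V(\hat\beta-\beta)\|^2\le dR$ and $\mathbb E\|P_V\beta\|^2\le d/n$. Since $\mathbb E\langle\xi-\bar\xi,\hat\beta\rangle=0$,
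$$\begin{aligned}
\frac d4\le\mathbb E\langle\xi,\beta\rangle&=\mathbb E\langle\xi-\bar\xi,\beta-\hat\beta\rangle+\mathbb E\langle\bar\xi,\beta\rangle\\
&\le\sqrt{R\,\mathbb E\|\xi\|^2}+\sqrt{\mathbb E\|\bar\xi\|^2}\,\big(\sqrt{dR}+\sqrt{d/n}\big)\\
&\le C^kd\sqrt{nRJ/D},
\end{aligned}$$
where the last step uses (7) and (8). Thus $R\ge D/(C^knJ)$. The theorem follows because $J\le\log(eD)$ and $C^k\le C\,D^{\log C/\log(m/n)}$. ∎

### B.2 Corollary 1

For (a), take $d=m=p$.

For (b), we may assume $d\le n$ by monotonicity. If $K$ is below a constant depending on $\varepsilon$, use $\mathcal R_d\ge c\sigma^2/n$. Otherwise take
$$m=\lceil ne^{\sqrt{\log K}}\rceil\le2nK^\varepsilon\le p.$$
Then $1\le\frac12Ke^{-\sqrt{\log K}}\le D\le K$. Both $D^{C/\log(m/n)}$ and $\log(eD)$ are at most $e^{C\sqrt{\log K}}$, so Theorem 1 gives the claim. ∎

### B.3 Supporting Lemmas

A sparse prior has an atom at zero and so has no score function. The next lemma provides a substitute that works against polynomials.

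**Lemma 3.** *Let $J\ge1$ be an integer, $a>0$ and $0<\alpha\le1/J$. There are a probability measure $\pi$ on $[-a,a]$ with $\pi(\{0\})\ge1/(1+\alpha)$ and a bounded function $\phi$ such that*
$$\int|\phi|\,d\pi\le\frac{2J}a,\qquad\int\phi^2d\pi\le\frac{4J^2}{\alpha a^2},\qquad\int f\phi\,d\pi=\int f'\,d\pi$$
*for every polynomial $f$ of degree at most $J$.*

*Proof.* Put $b=J/a$. By (F5) and the Hahn–Banach and Riesz theorems, there is a signed measure $\mu_0$ on $[-a,a]$ with $\|\mu_0\|\le b$ and $\int f\,d\mu_0=f'(0)$ for all such $f$.

Given $\mu_i$, let $\nu_i=\alpha|\mu_i|/(2b)$. By the Markov inequality in (F5), there is a signed measure $\mu_{i+1}$ with $\int f\,d\mu_{i+1}=\int f'\,d\nu_i$ and
$$\|\mu_{i+1}\|\le Jb\,\|\nu_i\|=\alpha J\|\mu_i\|/2\le\|\mu_i\|/2.$$
The sums $\mu=\sum_i\mu_i$ and $\nu=\sum_i\nu_i$ therefore converge. They satisfy
$$\|\mu\|\le2b,\qquad\|\nu\|\le\alpha,\qquad|\mu|\le(2b/\alpha)\nu,\qquad\int f\,d\mu=\int f'\,d(\delta_0+\nu).$$
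Take $\pi=(\delta_0+\nu)/(1+\|\nu\|)$ and $\phi=d\mu/d(\delta_0+\nu)$. Then $|\phi|\le2b/\alpha$ and $\int|\phi|\,d\pi\le2b$, which gives all the claims. ∎

*Proof of Lemma 1.* Apply Lemma 3 with $\alpha=s/(2m)$ and $a^2=J/(125n)$. Note that $\alpha J\le1/2$ and $a\le1$. Let $\beta$ have law $\pi^{\otimes m}$ conditioned on $\|\beta\|_0\le s$. Define
$$\iota_j=\mathbf 1\{\|\beta_{-j}\|_0<s\},\qquad h_j=\iota_j\,\phi(\beta_j).$$

Before conditioning, the support size is binomial with mean at most $s/2$. It reaches $s$ with probability at most $2^{-s}e^{s/2}\le e^{-s/6}$. After conditioning, we therefore have $\Pr(\iota_j=0)\le2e^{-s/6}\le1/2$.

Given $\beta_{-j}$, the coordinate $\beta_j$ has law $\pi$ if $\iota_j=1$ and is zero otherwise. Taking $f(t)=t$ in Lemma 3 gives $\mathbb E[h_j\beta_j]=\Pr(\iota_j=1)\ge1/2$. Also $\mathbb E\beta_j^2\le\alpha a^2\le1/n$ and $\mathbb Eh_j^2\le1000\,mnJ/s$. This proves the first three claims.

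For the last claim, condition on $X$ and on $\beta_{-j}$ with $\iota_j=1$. Observing $y$ is then equivalent to observing $z=\beta_jX_j+\epsilon$. Put
$$F_z(t)=\exp\big(tX_j^\top z-t^2\|X_j\|^2/2\big).$$
Since $F_z'(t)=X_j^\top(z-tX_j)F_z(t)$, Bayes' formula gives
$$\mathbb E[h_j-X_j^\top\epsilon\mid X,y,\beta_{-j}]=\frac{\int(\phi F_z-F_z')\,d\pi}{\int F_z\,d\pi}.$$
The denominator is the density of $z$ relative to $N(0,I_n)$, and it is at least $\pi(\{0\})\ge1/2$.

Expand in Hermite polynomials,
$$F_z(t)=\sum_{l\ge0}\frac{(t\|X_j\|)^l}{l!}\,\mathrm{He}_l\big(X_j^\top z/\|X_j\|\big).$$
By orthogonality, the conditional second moment of the ratio is at most
$$2\,\mathbb E_{z\sim N(0,I_n)}\Big(\int(\phi F_z-F_z')\,d\pi\Big)^2=2\sum_{l\ge0}\frac{\gamma_l^2\|X_j\|^{2l}}{l!},\qquad\gamma_l=\int\big(\phi(t)t^l-(t^l)'\big)\,d\pi(t).$$
Lemma 3 gives $\gamma_l=0$ for $l\le J$ and $|\gamma_l|\le3la^{l-1}$ for $l>J$.

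The chi-square moment formula gives $\mathbb E\|X_j\|^{2l}\le2^l(n+2l)^l$. Since $l!\ge(l/e)^l$ and $J\le n$, for $l>J$ we have
$$\frac{a^{2l}\,\mathbb E\|X_j\|^{2l}}{l!}\le\Big(\frac{2e}{125}\Big(\frac Jl+\frac{2J}n\Big)\Big)^l\le\Big(\frac{6e}{125}\Big)^l\le e^{-2l}.$$
The event $\iota_j=1$ thus contributes at most $18a^{-2}\sum_{l>J}l^2e^{-2l}\le Cne^{-J}$.

The event $\iota_j=0$ contributes at most $\mathbb E[(1-\iota_j)(X_j^\top\epsilon)^2]\le4ne^{-s/6}$. This is at most $Cne^{-J}$ because $e^J\le es$. Remove the conditioning on $\beta_{-j}$ by Jensen's inequality and sum over $j$. ∎

*Proof of Lemma 2.* No constant in this proof depends on $k$.

**Step 1: the prior and posterior.** Put $\tau=\varsigma/6$. Give $\Omega$ the density on $\mathcal K$ proportional to $e^{-U}$, where
$$U(\Omega)=\frac m{4\tau^2}\|\Omega-I\|_F^2+\frac n2\log\det\Omega .$$
With $A=X^\top X/m$, the likelihood is proportional to $(\det\Omega)^{n/2}e^{-m\operatorname{tr}(\Omega A)/2}$. The determinants cancel. Completing the square shows that the posterior is the law of
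$$\Omega'=I-\tau^2A+\tau G$$
conditioned on $\Omega'\in\mathcal K$, where $G$ is an independent GOE matrix.

**Step 2: the sample spectrum.** Let $\Sigma=\Omega^{-1}$, and define
$$\lambda=\mathbb E\operatorname{tr}\Sigma/m\in[2/3,2],\qquad Y=\|I_n-XX^\top/(m\lambda)\|.$$
On $\mathcal K$, with the Frobenius inner product, $\nabla^2U\succeq(m/(2\tau^2)-2n)I\succeq mI$. The function $\operatorname{tr}\Sigma/m$ is $4/\sqrt m$-Lipschitz there. So (F4) gives $|\operatorname{tr}\Sigma/m-\lambda|_r\le C\sqrt r/m$.

Given $\Omega$ and a unit vector $u\in\mathbb R^n$, the variable $u^\top XX^\top u$ has the law of $g^\top\Sigma g$ with $g\sim N(0,I_m)$. By (F1) and (F2), the $L^r$ norm of $\|XX^\top-(\operatorname{tr}\Sigma)I_n\|$ is at most $C(\sqrt{m(n+r)}+n+r)$. Hence
$$|Y|_r\le C\sqrt{n/m}\qquad(1\le r\le8n).\tag{9}$$
We will also use $\|A\|\le2(1+Y)$ and $\|X\|_F^2\le nm\|A\|$.

**Step 3: the polynomial.** With $G'$ another independent GOE matrix, define
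$$Q(\Omega)=\mathbb E_{G'}\Big[\Big(I+\frac{\Omega-I+\mathrm i\tau G'}{\lambda\tau^2}\Big)^k\Big].$$
This matrix is real because $G'$ and $-G'$ have the same law, and the map is orthogonally equivariant. By (F3), $\|G'\|$ has $L^r$ norm at most $C$ for $r\le2m$. Thus $\|Q\|\le C^k$ on $\mathcal K$.

The law of $G+\mathrm iG'$ is invariant under multiplication by any complex number of modulus one. Every homogeneous polynomial of positive degree in its entries therefore has mean zero, so
$$\mathbb E_G\,Q(\Omega')=\mathbb E_{G,G'}\Big[\Big(I-\frac A\lambda+\frac{G+\mathrm iG'}{\lambda\tau}\Big)^k\Big]=(I-A/\lambda)^k .$$

**Step 4: the truncation error.** Let $T=\bar Q-(I-A/\lambda)^k$. Steps 1 and 3 give
$$T=\mathbb E_G\big[(\bar Q-Q(\Omega'))\,\mathbf 1\{\Omega'\notin\mathcal K\}\big].$$
By (F3), the event $\|A\|\le18$ fails with probability at most $e^{-m/2}$. On this event, $\Omega'\notin\mathcal K$ forces $\|G\|>3$, because $18\tau^2+3\tau\le\varsigma$. The Cauchy–Schwarz inequality and (F3) then give $\|T\|\le C^ke^{-m/8}$.

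On the complementary event, use $\|T\|\le C^k(1+Y)^k$, the bound (9) with $r=8k$, and Cauchy–Schwarz. Together these give
$$(\mathbb E\|T\|^4)^{1/4}\le C^ke^{-m/16}\le(Cn/m)^{k/2}.$$
The last step uses $e^{-m/16}\le(8k/m)^{k/2}$ and $k\le n$.

**Step 5: conclusion.** Since $(I-A/\lambda)^kX^\top=X^\top(I_n-XX^\top/(m\lambda))^k$, we have
$$\|\bar QX^\top\|_F\le\|X\|_F\,(Y^k+\|T\|).$$
Cauchy–Schwarz, (9) and Step 4 yield $\mathbb E\|\bar QX^\top\|_F^2\le nm(Cn/m)^k$.

Orthogonal invariance gives $\mathbb EQ=\bar qI$. The matrix $A$ has at least $m-n$ zero eigenvalues, so
$$\bar q=\frac{\mathbb E\operatorname{tr}\bar Q}m\ge1-\frac nm-\mathbb EY^k-\mathbb E\|T\|\ge1-\frac nm-2\Big(\frac{Cn}m\Big)^{k/2}.$$
This is at least $1/2$ when $C_0$ is large. ∎

## C Proofs for Section 3.1: Subspace Debiased Estimator

Throughout Appendices C–E, let $\Delta=\beta_0-\hat\beta$ and
$$\rho=\sup\{u^\top(M\Sigma-I)v:\ u\in\mathcal U,\ v\in\mathcal V,\ \|u\|=\|v\|=1\}.$$
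By construction, $\|M\|\le1/C_{\min}$. Conditionally on the first two folds, the vectors $w_i=Mx_i(x_i^\top\Delta+\epsilon_i)$ are i.i.d. Independence of the noise and sub-Gaussian fourth moment bounds give, conditionally,
$$\mathbb Ew_i=M\Sigma\Delta,\qquad\mathbb E[w_iw_i^\top]\preceq C_1(\sigma^2+\|\Delta\|^2)\,I.\tag{10}$$

### C.1 Theorem 2

Take $\|x_\star\|=1$. By (10), the conditional risk is at most
$$\langle x_\star,(M\Sigma-I)\Delta\rangle^2+C_1(\sigma^2+\|\Delta\|^2)/N .$$

Sort the coordinates of $\Delta$ by decreasing magnitude and cut them into blocks of size $q$. The Euclidean norm of each block after the first is at most $q^{-1/2}$ times the $\ell_1$ norm of the preceding block. Hence
$$|\langle x_\star,(M\Sigma-I)\Delta\rangle|\le\rho\,\big(\|\Delta\|+\|\Delta\|_1/\sqrt q\big).$$

The variables $\rho$ and $\Delta$ are independent, and Lemma 4 gives $\mathbb E\rho^2\le C(d+q\ell)/n$. Since $d\le q\ell\le d+\ell$ and $r_2\le r_1$,
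$$(d+q\ell)(r_2^2+r_1^2/q)\le2d\,r_2^2+3\ell\,r_1^2 .$$
Taking expectations proves the theorem. ∎

### C.2 Corollary 2

Lemma 5 gives $r_2^2\le C\sigma^2s\ell/n$. Since $\Delta$ is $2s$-sparse, $r_1^2\le2s\,r_2^2$. Substitute these bounds in Theorem 2. ∎

## D Proofs for Section 3.2: Fourier-Corrected Estimator

### D.1 Theorem 3

Rescale so that $\sigma=1$, and put $\delta^2=s\ell/n$. By Lemmas 4 and 5, for a large constant $C_3$ the event
$$\mathcal G=\{\|\Delta\|\le C_3\delta,\ \rho\le C_3\delta\}$$
satisfies $\Pr(\mathcal G^c)\le Cp^{-6}$.

In Steps 1 and 2 we condition on the first two folds and assume that $\mathcal G$ holds. Write $\theta=M\Sigma\Delta$. The sample size condition ensures that $\|\Delta\|\le1$ and $t^2\|\theta\|^2\le N$.

**Step 1: bias.** By independence, $\mathbb E\hat\Delta_j=\theta_j-g(\theta_j)$, where
$$g(z)=t^{-1}\operatorname{Im}(1+\mathrm itz/N)^N.$$
The function $g$ is odd, with $g'(0)=1$. If $t^2z^2\le N$, then $|1+\mathrm itz/N|^N\le\sqrt e$ and so $|g'''(z)|\le\sqrt e\,t^2$. In this range,
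$$|g(z)|\le2/t,\qquad|z-g(z)|\le t^2|z|^3 .$$

Let $b=\theta-\Delta$, so that $\|b\|\le C\delta$. Let $S$ be the union of the support of $\Delta$ and the indices of the $s$ largest $|b_j|$. Then $|S|\le3s$, so $\|b_S\|\le\rho\|\Delta\|\le C\delta^2$. For $j\notin S$ we have $\Delta_j=0$ and $|\theta_j|=|b_j|\le C\delta^2/\sqrt s$.

Use the first bound on $g$ inside $S$ and the second outside $S$:
$$\begin{aligned}
\|\mathbb E\hat\Delta-\Delta\|^2&\le2\|b_S\|^2+\frac{24s}{t^2}+t^4\max_{j\notin S}|b_j|^4\,\|b\|^2\\
&\le C\Big(\frac{s^2\ell^2}{n^2}+\frac s{n\log(es)}+\frac{s^3\ell^5\log^2(es)}{n^3}\Big)\le\frac{Cs}{n\log(es)}.
\end{aligned}$$
The last step uses $\log(es)\le\ell$ and $s\ell^4\le n$.

**Step 2: variance.** Let $\zeta_i\in\mathbb C^p$ have entries $1+\mathrm itw_{ij}/N$, and let $\mu=\mathbb E\zeta_i$. With $\circ$ denoting the entrywise product,
$$\zeta_1\circ\cdots\circ\zeta_N-\mu^{\circ N}=\sum_{i=1}^N\zeta_1\circ\cdots\circ\zeta_{i-1}\circ(\zeta_i-\mu)\circ\mu^{\circ(N-i)}.$$
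The summands are martingale differences. Put $\omega=2C_1t^2/N^2$. By (10),
$$|\mu_j|^2\le\mathbb E|\zeta_{ij}|^2\le1+\omega,\qquad\mathbb E|z^\top(\zeta_i-\mu)|^2\le\omega\|z\|^2\quad(z\in\mathbb C^p).$$
For a real unit vector $u$, it follows that
$$\mathbb E\big|u^\top(\zeta_1\circ\cdots\circ\zeta_N-\mu^{\circ N})\big|^2\le N\omega(1+\omega)^{N-1}\le\frac{2C_1t^2}N(es)^{1/4}.$$
Dividing by $t^2$ and accounting for the variance of $\bar w$ gives $\operatorname{Cov}(\hat\Delta)\preceq(Cs^{1/4}/n)I$.

**Step 3: truncation.** Let $B_l=\mathbb E[(\beta^{(l)}-\beta_0)(\beta^{(l)}-\beta_0)^\top]$, where the expectation is now unconditional.

If truncation occurs on $\mathcal G$, the error is $-\Delta$, and $\|\Delta\|^2\le1\le4\|\hat\Delta-\Delta\|^2/p^2$. On $\mathcal G$, truncation therefore increases the operator norm and the trace of the conditional second moment matrix by at most a constant factor.

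On $\mathcal G^c$ the error has norm at most $\|\Delta\|+p$. By Lemma 5 and Cauchy–Schwarz, this event contributes at most $Cp^{-3}$ to $\operatorname{tr}B_0$. With Steps 1 and 2 we obtain
$$\|B_0\|\le\frac{Cs}{n\log(es)},\qquad1+\operatorname{tr}B_0\le Cs^{1/4}\frac pn.\tag{11}$$

**Step 4: the updates (6).** Each update multiplies the error by $I-\Sigma/C_{\max}$ and adds a conditionally centered vector. That vector has conditional covariance at most $(Ck/n)(1+\|\beta^{(l-1)}-\beta_0\|^2)I$.

Put $\varrho=(1-C_{\min}/C_{\max})^2\in(0,1)$. Since $k\le\log(es)$, a large $C_2$ ensures $1+Ckp/n\le\Gamma$. Hence
$$\|B_l\|\le\varrho\|B_{l-1}\|+\frac{Ck}n(1+\operatorname{tr}B_{l-1}),\qquad1+\operatorname{tr}B_l\le\Gamma(1+\operatorname{tr}B_{l-1}).$$
Iterate these bounds, using (11), $kp/n\le\Gamma$ and $\Gamma^k\le s^{1/4}$:
$$\|B_k\|\le\varrho^k\|B_0\|+\frac{C\,\Gamma^ks^{1/4}}n\le C\,\frac{s^{\,1-c/\log\Gamma}}{n\log(es)}+\frac{C\sqrt s}n .$$
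We may take $c\le1/4$, and then the first term absorbs the second. The largest risk over unit test points equals $\|B_k\|$. ∎

### D.2 Corollary 3

For the first claim, apply Theorem 1 with $m=d$. Then $D=s$ and $s^{-C/\log(m/n)}\ge e^{-C/\varepsilon}$. The upper bound follows from $\mathcal R_d\le\mathcal R_p$ and Theorem 3.

For the second claim, combine Corollary 1(a) with Theorem 3. The condition $p/n\ge e\log(es)$ gives $\log\Gamma\le C\log(p/n)$. ∎

## E Auxiliary Lemmas

**Lemma 4.** *The matrix produced by (3) satisfies $\Pr(\rho>Cz\sqrt{H/N})\le e^{-zH}$ for all $z\ge1$. In particular, $\mathbb E\rho^2\le CH/N$.*

*Proof.* We always have $\rho\le1+C_{\max}/C_{\min}$, so assume $H\le N$. The matrix $M_i$ is determined by $x_1,\dots,x_{i-1}$, and
$$\sum_{\mathcal N}e^{\eta S_{i-1}(u,v)}u^\top(M_i\Sigma-I)v=-C_{\min}^{-1}\operatorname{tr}(W_i\Lambda_iW_i^\top\Sigma)-\operatorname{tr}L_i\le-\operatorname{tr}\Lambda_i-\operatorname{tr}L_i\le0.\tag{12}$$

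Let $Z_i(u,v)=u^\top M_i(x_ix_i^\top-\Sigma)v$. For small $c_1$, (F2) bounds the conditional means of $e^{\pm\eta Z_i}$ by $e^{C\eta^2}$. Since $u^\top(M_i\Sigma-I)v$ is bounded by a constant,
$$\mathbb E\big[e^{\eta(S_i-S_{i-1})}\mid x_1,\dots,x_{i-1}\big]\le1+\eta\,u^\top(M_i\Sigma-I)v+C\eta^2 .$$
Multiply by $e^{\eta S_{i-1}}$, sum over $\mathcal N$, apply (12) and iterate. This gives
$$\mathbb E\sum_{\mathcal N}e^{\eta S_N}\le|\mathcal N|e^{C\eta^2N}\le e^{CH}.$$
The conditional bound on $e^{-\eta Z_i}$ gives the same estimate for $\mathbb E\sum_{\mathcal N}e^{-\eta\sum_iZ_i}$.

Now $N\,u^\top(M\Sigma-I)v=S_N-\sum_iZ_i$. By (F1) and the arithmetic–geometric mean inequality,
$$\mathbb Ee^{\eta N\rho/4}\le\mathbb E\sum_{\mathcal N}e^{\eta(S_N-\sum_iZ_i)/2}\le e^{CH}.$$
Since $\eta N=c_1\sqrt{HN}$, Markov's inequality finishes the proof. ∎

The last lemma is the usual bound for best subset selection.

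**Lemma 5.** *Let Assumptions 1–4 hold and $n\ge Cs\ell$. For a constant $c_2>0$ and all $z\ge1$, the best subset pilot satisfies*
$$\Pr\big(\|\Delta\|^2>Cz\sigma^2s\ell/n\big)\le e^{-zs\ell}+2e^{-c_2n},\qquad\mathbb E\|\Delta\|^4\le C(\sigma^2s\ell/n)^2.$$

*Proof.* Let $X$ and $\epsilon$ refer to the first fold. By (F1) and (F2), with probability at least $1-2e^{-c_2n}$ we have $\|Xv\|^2\ge NC_{\min}\|v\|^2/2$ for all $2s$-sparse $v$.

Optimality of $\hat\beta$ gives $\|X\Delta\|^2\le2|\langle\epsilon,X\Delta\rangle|$. Hence $\|X\Delta\|\le2Z$, where $Z$ is the largest norm of a projection of $\epsilon$ onto the span of at most $2s$ columns of $X$. Conditionally on $X$, (F1) and the sub-Gaussian tail bound give $\Pr(Z^2>Cz\sigma^2s\ell)\le e^{-zs\ell}$. This proves the first claim. Integrating the tail of $Z$ bounds the fourth moment on the design event.

Off that event, $\|\Delta\|^4\le C\sigma^4s^2e^{4c_0n}$ by Assumption 4. If $c_0\le c_2/8$, the contribution to the fourth moment is at most $C\sigma^4s^2e^{-c_2n/2}\le C\sigma^4s^2/n^2$. ∎
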